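\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newcommand{\R}{\mathbb R}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Shapes of least aerodynamic resistance\\ for an unknown law of oscillations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planar convex body of given area travels through a rarefied medium and slowly oscillates. Only the amplitude $a$ of the oscillations is known, and we look for the body with the least guaranteed resistance. We prove that this body is unique, and that it is a disc if and only if $a\ge110^\circ$. The corresponding critical amplitude is found in every dimension. For $a\le30^\circ$ the optimal body is bounded by two explicit arcs of deltoids, and for every subcritical $a$ we describe the structure of the worst law of oscillations. Just below $110^\circ$ the solution chatters: the worst law has infinitely many atoms, and the optimal boundary contains infinitely many arcs of deltoids. The gain over the disc vanishes as the seventh power of $110^\circ-a$.
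\end{abstract}

\section{Introduction}

{\bf 1.1.} \ Newton's problem asks which body meets the least resistance in a medium of resting particles that bounce off it elastically; see \cite{BK} and the survey \cite{Bu}. It has been studied with prescribed volume or area \cite{BW,MMP}, and for slowly turning bodies \cite{P,PT}.

The closest work to ours is that of Lokutsievskiy and Plakhov \cite{LP}. They fix the distribution of the angle of attack of a planar convex body and minimize the mean resistance for a given area. They show that the minimizer is the isoperimetrix, or Wulff shape, of an explicit quasi-Finsler metric. They also locate its corners for even unimodal distributions and compute it for uniform oscillations.
\vspace{2mm}

{\bf 1.2.} \ To use that solution one has to know the law of oscillations. Suppose that we know only that the angle of attack stays in $[-a,a]$. \emph{Which shape guarantees the least resistance, and which law of oscillations is the worst?} Minimax formulations are used in numerical airfoil design \cite{LHP}, but we have not met this question in the literature on Newton's problem.

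We obtain the following answers. The optimal body is unique, and it is the shape of \cite{LP} for a worst law (Theorem \ref{t1}). It is better than the disc precisely when $a<110^\circ$; in three dimensions the threshold is about $107.5^\circ$ (Theorem \ref{t2}). For $a\le30^\circ$ the worst law is concentrated at the two extreme angles, and the problem is solved in closed form (Theorem \ref{t3}). For any $a<110^\circ$ a worst law consists of a piecewise constant density and of atoms, which can accumulate only geometrically (Theorem \ref{t4}).

The main result is that this accumulation does occur for all $a$ slightly below $110^\circ$ (Theorem \ref{t5}). The optimal boundary is then of class $C^2$, but not piecewise $C^3$.
\vspace{2mm}

{\bf 1.3.} \ Accumulation of switchings is known in optimal control as chattering \cite{ZB}. In planar convex geometry it arises in the analysis of Reinhardt's packing problem \cite{HV}, where it is eventually excluded for the minimizer. Our problem turns out to be locally a perturbation of Robbins' example of a third order state constraint \cite{R}; an example of this kind is also due to Milyutin \cite{DM}. The self-similar solution in Section \ref{s5} and its ratio $\lambda$ come from that example. The duality in Theorem \ref{t1} is the classical idea of a least favourable distribution.

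\section{Statement of the problem}

{\bf 2.1.} \ A \emph{body} is a compact convex set in $\R^d$, $d\ge2$, with interior points. We write $|B|$, $h_B$ and $\nu_B$ for its volume, support function and surface area measure. In the units of \cite{LP}, the resistance of $B$ to motion in the direction $v\in S^{d-1}$ is
$$
D_B(v)=\int_{S^{d-1}}\langle n,v\rangle_+^3\,d\nu_B(n),\qquad t_+=\max\{t,0\}.
$$
Fix a unit vector $e$ and an amplitude $a\in(0,\pi]$. A \emph{law} is a probability measure $\mu$ on the cap $\Sigma_a=\{v:\langle v,e\rangle\ge\cos a\}$. The mean resistance under this law is $\int D_B\,d\mu$, and its maximum over all laws is $\max_{\Sigma_a}D_B$. So the problem is to find
\begin{equation}\label{prob}
M(a)=\inf_{|B|=1}\ \max_{v\in\Sigma_a}D_B(v)
\end{equation}
and the bodies that attain it.
\vspace{2mm}

{\bf 2.2.} \ For a continuous function $P$ on the sphere let $W[P]=\{x:\langle x,n\rangle\le P(n)\ \text{for all } n\}$. Given a law $\mu$, put
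$$
P_\mu(n)=\int\langle n,v\rangle_+^3\,d\mu(v),\qquad W_\mu=W[P_\mu].
$$
In the plane, $W_\mu$ is the optimal shape of \cite{LP}. We need three classical facts \cite[Sections 7.2, 7.5, 3.5]{S}.

(A) For bodies $B$ and $W$ one has $\int h_W\,d\nu_B\ge d\,|B|^{1-1/d}|W|^{1/d}$, with equality if and only if they are homothetic.

(B) If $W=W[P]$ has interior points, then $h_W=P$ on the support of $\nu_W$, and $\frac{d}{dt}\big|W[P+tg]\big|_{t=0}=\int g\,d\nu_W$ for each continuous $g$. (The usual assumption $P>0$ is met after a translation of $W$.)

(C) An even measure $\omega$ on the sphere is determined by the function $x\mapsto\int|\langle x,v\rangle|\,d\omega(v)$.
\vspace{2mm}

{\bf 2.3.} \ In the plane we use the following notation.

$\bullet$ \ The vectors $n$ and $v$ are identified with their polar angles $\theta$ and $\psi$, so that $\Sigma_a=[-a,a]$.

$\bullet$ \ $k=\cos_+^3$. Thus $D_B=k*\nu_B$ and $P_\mu=k*\mu$.

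$\bullet$ \ $K=k+k''$. This continuous function equals $-2\cos3\varphi$ for $|\varphi|\le\pi/2$ and vanishes elsewhere on the circle. In the sense of distributions,
\begin{equation}\label{K}
K''+9K=6(\delta_{\pi/2}+\delta_{-\pi/2}).
\end{equation}

$\bullet$ \ $R=P_\mu+P_\mu''=K*\mu$, and $\bar\mu$ is the sum of $\mu$ and its shift by $\pi$. By \eqref{K},
\begin{equation}\label{R}
R''+9R=6\,\bar\mu(\,\cdot-\pi/2).
\end{equation}

Recall that $\nu_B=h_B+h_B''$. A curve with the radius of curvature $c_1\cos3\theta+c_2\sin3\theta$ is an arc of a \emph{deltoid}, the hypocycloid with three cusps.
\vspace{2mm}

{\bf 2.4.} \ Section \ref{s3} treats all dimensions, and from Section \ref{s4} on we take $d=2$. Section \ref{s4} deals with small amplitudes. Section \ref{s5} collects the local tools. They are applied in Section \ref{s6} to all subcritical amplitudes, and in Section \ref{s7} to those near the critical one.

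\section{The worst law and the critical amplitude}\label{s3}

\begin{definition}
A law on $\Sigma_a$ is called \emph{worst} if it maximizes $|W_\mu|$.
\end{definition}

\begin{theorem}\label{t1}
Worst laws exist. For each of them $M(a)=d\,|W_\mu|^{1/d}$, and the solutions of \eqref{prob} are the homothetic copies of $W_\mu$ of unit volume. In particular, the optimal body $B_a$ is unique up to translation. A law with $|W_\mu|>0$ is worst if and only if it is concentrated on the set where $D_{W_\mu}$ attains its maximum over $\Sigma_a$.
\end{theorem}

\begin{proof}
For any law and any body of unit volume, (A) gives
\begin{equation}\label{chain}
\max_{\Sigma_a}D_B\ \ge\ \int D_B\,d\mu=\int P_\mu\,d\nu_B\ \ge\ \int h_{W_\mu}\,d\nu_B\ \ge\ d\,|W_\mu|^{1/d}.
\end{equation}
Suppose that $|W_\mu|>0$ and that $\mu$ is concentrated on the set of maxima of $D_{W_\mu}$. By (A) and (B), equality holds throughout \eqref{chain} exactly when $B$ is homothetic to $W_\mu$. Hence these bodies are the solutions, and $\mu$ is worst.

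If $\mu_j\to\mu$ weakly, then $P_{\mu_j}\to P_\mu$ uniformly. Therefore $|W_\mu|$ is upper semicontinuous and attains its maximum. The maximum is positive. Indeed, for the uniform law $P_\mu>0$ on the closed hemisphere centred at $e$, so $W_\mu$ contains all short vectors with directions close to $e$.

Finally, let $\mu$ be worst and $v\in\Sigma_a$. Applying (B) to the laws $(1-t)\mu+t\delta_v$, we get $D_{W_\mu}(v)\le\int D_{W_\mu}\,d\mu$. Thus $\mu$ is concentrated on the set of maxima.
\end{proof}

\begin{theorem}\label{t2}
The body $B_a$ is a ball if and only if $a\ge a_d$, where $a_d$ is the unique root in $(\pi/2,\pi)$ of the equation
$$
\sin^{d-1}a\,\big(1-(d+2)\cos^2a\big)=\tfrac12 .
$$
In particular, $a_2=11\pi/18=110^\circ$ and $\cos^2a_3=(6-\sqrt{26})/10$.
\end{theorem}

\begin{remark}
The uniform oscillations studied in \cite{LP} produce the disc only for $a=\pi$. The law that produces it for $a=110^\circ$ is the uniform distribution on $[-70^\circ,70^\circ]\cup\pm[90^\circ,110^\circ]$.
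\end{remark}

\begin{proof}
The resistance of a ball does not depend on $v$. By Theorem \ref{t1}, the ball is optimal if and only if $W_\mu$ is a ball for some law. By (B), this means that $P_\mu$ is a constant plus a linear function. Averaging, we may take $\mu$ invariant under the orthogonal maps that fix $e$.

Write $2t_+^3=|t|^3+t^3$. The Laplacian of $\int|\langle x,v\rangle|^3d\mu(v)$ is $6\int|\langle x,v\rangle|\,d\mu(v)$. So by (C), the even part of $P_\mu$ is constant if and only if the even part of $\mu$ is uniform. This requires $c:=-\cos a\ge0$. It means that the density of $\mu$ is proportional to $f(\langle v,e\rangle)$, where
$$
f\ge0,\qquad f(x)+f(-x)=1,\qquad f(x)=0\ \text{ for } x<-c .
$$

Let $Y(x)=(d+2)x^3-3x$. The function $n\mapsto\int Y(\langle n,v\rangle)\,d\mu(v)$ is a zonal spherical harmonic of degree 3, and hence a multiple of $Y(\langle n,e\rangle)$. The odd part of $P_\mu$ is linear if and only if this harmonic vanishes. Evaluating it at $n=e$, we obtain the condition
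\begin{equation}\label{third}
F(c)+\int_0^c(2f-1)\,Yw\,dx=0,
\end{equation}
where $w=(1-x^2)^{(d-3)/2}$ and
$$
F(c)=\int_c^1Yw\,dx=-\frac{(1-c^2)^{(d-1)/2}\,\big(1-(d+2)c^2\big)}{d+1}.
$$

On $(0,(d+2)^{-1/2}]$ we have $Y<0$, and $F$ increases from $-1/(d+1)$ to $0$. For such $c$ the left side of \eqref{third} fills the segment $[F(0),\,2F(c)-F(0)]$ as $f$ varies. This segment contains $0$ if and only if $F(c)\ge F(0)/2$, that is, $a\ge a_d$. For larger $c$ the set of laws only grows, and the equation for $a_d$ has no further roots.
\end{proof}

In the plane, therefore, $M(a)=M(\pi)=4/(3\sqrt\pi)$ for $a\ge a_2$, and $M(a)<M(\pi)$ for $a<a_2$.

\section{Solution of the problem for small amplitudes}\label{s4}

\begin{theorem}\label{t3}
Let $0<a\le\pi/6$ and $\gamma=\frac12\big(a+\arcsin(2\sin a)\big)$. Then the law $\mu=\frac12(\delta_a+\delta_{-a})$ is worst, and
$$
M(a)^2=2\int_0^\gamma\sin^3s\,\sin3s\,ds .
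$$
The body $W_\mu$ is bounded by the arc of a deltoid
$$
\tfrac12\big(k(\theta-a)+ik'(\theta-a)\big)e^{i\theta},\qquad \tfrac\pi2+a-\gamma\le\theta\le\tfrac\pi2+a,
$$
and by its reflection in the real axis. Its front and back angles are $\arcsin(2\sin a)-a$ and $2a$.
\end{theorem}

\begin{remark}
Deltoids already occur in Euler's problem of the optimal profile of given area for a fixed direction of motion; see \cite{MMP}.
\end{remark}

\begin{proof}
Put $P=P_\mu$ and $\beta=\pi/2+a-\gamma$. Since $\sin a<2\sin a\le\sin3a$, we have $\pi/2-a\le\beta<\pi/2$. On $[0,\pi/2-a]$ one has $R=-2\cos3a\cos3\theta$, and on $[\pi/2-a,\pi]$ one has $P=\frac12k(\theta-a)$. Hence $R\le0$ on $[0,\pi/6]$ and $R\ge0$ on $[\pi/6,\pi]$.

The function $q=P/\cos\theta$ satisfies $(q'\cos^2\theta)'=R\cos\theta$ and $q'(0)=0$. Also $q'(\beta)=0$, since this amounts to $\sin(2\beta-a)=2\sin a$. It follows that $q'\le0$ on $[0,\beta]$.

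Let $h=q(\beta)\cos\theta$ for $|\theta|\le\beta$, and $h=P$ otherwise. Then $h\le P$ and $h\in C^1$, and $h+h''$ is nonnegative and supported where $h=P$. So $h$ is the support function of $W_\mu$. This gives the stated boundary, and
$$
|W_\mu|=\int_\beta^{\pi/2+a}PR\,d\theta=\frac12\int_0^\gamma\sin^3s\,\sin3s\,ds .
$$

By Theorem \ref{t1}, it remains to check that $D_{W_\mu}$ does not decrease on $[0,a]$. We have
$$
D_{W_\mu}'(\psi)=\int_\beta^{\pi/2+a}\big(|k'(\theta-\psi)|-|k'(\theta+\psi)|\big)R(\theta)\,d\theta .
$$
Here $\pi/6\le\theta-\psi\le\theta+\psi$ and $\theta+\psi\ge\pi/3$. The function $|k'|$ is unimodal on $[0,\pi]$, and $|k'(\pi/6)|>|k'(\pi/3)|\ge|k'(\theta+\psi)|$. Hence the integrand is nonnegative.
\end{proof}

\section{An auxiliary obstacle problem}\label{s5}

For $0\le\sigma\le1$ put $L_\sigma=(\partial^2+\sigma^2)(\partial^2+9\sigma^2)^2$, and let
$$
L=L_1=\partial^6+19\partial^4+99\partial^2+81 .
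$$

\begin{definition}
A continuous function $u\ge0$ on an open interval is a \emph{$\sigma$-solution} if $m=1-L_\sigma u$ is a nonnegative measure concentrated on $\{u=0\}$.
\end{definition}

Such a function is of class $C^4$, and $u^{(5)}$ has locally bounded variation, with jumps $-m(\{t\})$. If $u$ is a $\sigma$-solution, then $\tau^{-6}u(t_0+\tau t)$ is a $\sigma\tau$-solution.

We will use the following compactness property. Let functions $u_j$ be locally uniformly bounded and satisfy $L_{\sigma_j}u_j\le1$. Testing with cutoff functions bounds the measures $1-L_{\sigma_j}u_j$ locally, and variation of constants then bounds the derivatives of $u_j$ up to order five. So along a subsequence $u_j$ converges in $C^4_{\rm loc}$, and the measures converge vaguely.

The first lemma is an instance of the energy method for compactness of support; compare \cite{Be}.

\begin{lemma}\label{l1}
There is $\eta>0$ with the following property. If $u$ is a $1$-solution on $(t_0-\tau,t_0+\tau)$, where $\tau\le1$, and $u\le\eta\tau^6$ there, then $u(t_0)=0$.
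\end{lemma}

\begin{proof}
Let $u$ be a $\sigma$-solution on $(-1,1)$ with $S=\sup u\le\eta$. Take a cutoff function $0\le\zeta\le1$ equal to 1 on $[-\frac12,\frac12]$, and put $N_j=\|\zeta^ju^{(j)}\|_{L^2(-1,1)}$. Integration by parts gives $N_j^2\le CN_{j-1}(N_j+N_{j+1})$ for $j=1,2$. Hence $N_1+N_2\le\epsilon N_3+C_\epsilon N_0$ for any $\epsilon>0$.

Since $um=0$, we have $\int\zeta^6u=\int\zeta^6u\,L_\sigma u$. Integrating by parts again, we get
$$
\int\zeta^6u+N_3^2\le C(N_0+N_1+N_2)(N_0+N_1+N_2+N_3).
$$
Therefore $\int\zeta^6u+N_3^2\le CS^2$. On $[-\frac12,\frac12]$ it follows that
$$
\sup u\le\epsilon\|u'''\|_{L^2}+C_\epsilon\|u\|_{L^1}\le C\epsilon S+C_\epsilon'S^2\le S/64,
$$
provided that $\epsilon$ and then $\eta$ are chosen small. All constants are independent of $\sigma$. Thus $64\,u(t/2)$ satisfies the same assumptions as $u$, and iteration gives $u(0)=0$. The lemma follows by scaling.
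\end{proof}

Next we recall the self-similar solution of Robbins \cite{R}. Define $\lambda=0.3194\ldots$ by
$$
\lambda+\lambda^{-1}=1+\sqrt6,\qquad 0<\lambda<1 .
$$

\begin{lemma}\label{l2}
There is a $0$-solution $U_*$ on $\R$ that vanishes for $t\le0$ and whose positive zeros are the points $\lambda^j$, $j\in\mathbb Z$. At each of these points $U_*''>0$ and $m$ has an atom.
\end{lemma}

\begin{proof}
Put $q=3/(2+5\lambda^2+2\lambda^4)\approx1.185$ and $r=1+(1-\lambda^4)q\approx2.173$, and let
$$
p(s)=s^2(1-s)^2(s^2-rs+q).
$$
The last factor equals $(1-s)(q-s)+\lambda^4qs$, so it is positive on $[0,1]$. The Taylor coefficients of $p$ of orders $2,3,4,5$ are
\begin{align*}
&q,&&-r-2q,&&1+2r+q,&&-r-2&&\text{at } s=0,\\
&1-r+q,&&4-3r+2q,&&6-3r+q,&&4-r&&\text{at } s=1 .
\end{align*}
We claim that $p^{(j)}(1)=\lambda^{6-j}p^{(j)}(0)$ for $j\le4$. For $j=2,4$ this follows from the definitions of $r$ and $q$. For $j=3$ it reduces to
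$$
(\lambda+1)(\lambda^2+\lambda+1)(\lambda^4-2\lambda^3-3\lambda^2-2\lambda+1)=0,
$$
and the last factor vanishes by the choice of $\lambda$.

Set $U_*(t)=\frac{(1-\lambda)^6}{720}\,p\big(\frac{1-t}{1-\lambda}\big)$ on $[\lambda,1]$. Extend it to $t>0$ by $U_*(\lambda t)=\lambda^6U_*(t)$, and by zero to $t\le0$. Then $U_*\in C^4$, and $U_*^{(6)}=1$ between the positive zeros. At each of these zeros $U_*^{(5)}$ jumps from a positive to a negative value, and $U_*^{(5)}(0+)=0$.
\end{proof}

\begin{definition}
A \emph{cascade} is a strictly monotone sequence $t_j\to t_\infty$ with $(t_{j+1}-t_\infty)/(t_j-t_\infty)\to\lambda$.
\end{definition}

Let $G$ be the solution of $LG=0$ with $G(t)\sim t^5/120$ as $t\to0$, and put $u_0(t)=\int_0^tG$. Then $Lu_0=1$ and $u_0(t)\sim t^6/720$.

\begin{lemma}\label{l3}
Let $u$ be a $1$-solution on $(0,T)$ with finite measure $m$, and let its zeros accumulate at $0$. Then near $0$ either $u\equiv0$, or the zeros of $u$ form a cascade of atoms of $m$.
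\end{lemma}

\begin{proof}
The limits $u^{(j)}(0+)$, $j\le5$, exist. They all vanish, since otherwise there would be no zeros near $0$. So $u$ remains a solution when extended by zero to $t\le0$, and for small $t>0$
$$
u(t)=u_0(t)-\int_0^tG(t-s)\,dm(s)\le Ct^6 .
$$
Suppose that $u$ is positive at points arbitrarily close to $0$. Lemma \ref{l1}, applied at these points, gives $\max_{[0,t]}u\ge\eta t^6$ for small $t$.

Let $\tau\to0$ through the zeros of $u$, and let $U$ be a limit point of the functions $u_\tau(t)=\tau^{-6}u(\tau t)$. Then $U$ is a $0$-solution with $U(1)=U'(1)=0$ and $U''(1)\ge0$. It vanishes on $(-\infty,0]$ and on no larger half-line.

Define $\rho\ge0$ by $U''(1)=\rho^4U_*''(1)$. Let $\tilde U(t)=\rho^6U_*(1+(t-1)/\rho)$, or $\tilde U=0$ if $\rho=0$. The difference $V=U-\tilde U$ vanishes at $1$ together with two derivatives. Denoting by $m_1,m_2$ the measures of $U,\tilde U$ and integrating over $(-\infty,1)$, we get
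\begin{equation}\label{mono}
\int(V''')^2\,dt=\int V\,d(m_1-m_2)\le0,
\end{equation}
because $V\le0$ on the support of $m_1$ and $V\ge0$ on that of $m_2$. So $U=\tilde U$ for $t\le1$. Comparing the supports gives $\rho=1$.

Thus $u_\tau\to U_*$ in $C^4[0,1]$. Fix $\lambda'\in(\lambda^2,\lambda)$. For small $\tau$ the zeros of $u_\tau$ in $[\lambda',1]$ lie near $\lambda$ and $1$. By strict convexity there is at most one near each of these points. Since the limit measure has an atom at $\lambda$, a zero near $\lambda$ exists and is an atom. Hence the largest zero of $u$ below $\tau$ is an atom of the form $(\lambda+o(1))\tau$. Iterating, we obtain the cascade.
\end{proof}

\section{The case of an arbitrary subcritical amplitude}\label{s6}

Let $\Gamma_a=\{\psi\in[-a,a]:D_{B_a}(\psi)=M(a)\}$ be the set of the worst angles of attack. It carries every worst law.

\begin{theorem}\label{t4}
Let $0<a<a_2$. Then $\Gamma_a$ is a disjoint union of finitely many points, closed intervals and cascades. Every worst law is the sum of a measure with piecewise constant density and a discrete measure. It has atoms at all but finitely many terms of each cascade.
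\end{theorem}

\begin{remark}
By \eqref{R} and the next lemma, $\partial B_a$ consists, apart from countably many points, of arcs with the radius of curvature $c_0+c_1\cos3\theta+c_2\sin3\theta$.
\end{remark}

\begin{lemma}\label{l4}
If $W=W_\mu$ has interior points, then $d\nu_W=R\,\mathbf 1_E\,d\theta$, where $E$ is a finite union of closed arcs and points.
\end{lemma}

\begin{proof}
Let $g=P_\mu-h_W\ge0$ and $E=\{g=0\}$. Then $g+g''=R-\nu_W$, and $\nu_W$ is concentrated on $E$ by (B). The derivative $g'$ can jump only downwards. Hence $g'=0$ on $E$, and $\nu_W$ has no atoms. It suffices to show that $\{g>0\}$ has finitely many components.

Such a component $(\alpha,\beta)$ is shorter than $\pi$, since it has zero $\nu_W$-measure. On it $g(\theta)=\int_\alpha^\theta\sin(\theta-s)R(s)\,ds$. As $g(\beta)=0$, the function $R$ takes both signs there. So the component contains an endpoint of a component of $\{R>0\}$. But $R''+9R\ge0$, and by Sturm comparison each component of $\{R>0\}$ has length at least $\pi/3$.
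\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Take a worst law $\mu$, let $W=W_\mu$, and define on the whole circle
$$
y=\frac1{81}\Big(1-\frac{D_{B_a}}{M(a)}\Big)=\frac1{81}\Big(1-\frac{D_W}{2|W|}\Big).
$$
On $[-a,a]$ this function is nonnegative and has the zero set $\Gamma_a$. By uniqueness of $B_a$, both $\nu_W$ and $y$ are even.

By \eqref{K}, $(\partial^2+1)(\partial^2+9)D_W$ is six times the sum of the shifts of $\nu_W$ by $\pm\pi/2$. Let $j(\psi)\in\{0,1,2\}$ count those of the points $\psi\pm\pi/2$ that lie in $E$. The circle splits into finitely many intervals on which $j$ is constant. Inside each of them, Lemma \ref{l4} and \eqref{R} give $LD_W=36j\bar\mu$, that is,
\begin{equation}\label{main}
Ly=1-m,\qquad m=\frac{2j}{9|W|}\,\bar\mu .
\end{equation}

We now find an open set $\Lambda\subset[-a,a]$ on which $\bar\mu=\mu$ and whose closure contains $\Gamma_a$. For $a\le\pi/2$ take $\Lambda=(-a,a)$.

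Let $a>\pi/2$. Since $k(\varphi)-k(\varphi+\pi)=\frac14(3\cos\varphi+\cos3\varphi)$ and $\nu_W$ has no first harmonic,
\begin{equation}\label{z}
y=z-\varepsilon\cos3\psi,\qquad \varepsilon=\frac1{1296\,|W|}\int\cos3\theta\,d\nu_W,
\end{equation}
where $z$ is even and $\pi$-periodic. The mean of $D_{B_a}$ over the circle is $2/(3\pi)$ times the perimeter of $B_a$. By the isoperimetric inequality it is at least $M(\pi)>M(a)$, so the mean of $z$ is negative. On the other hand,
$$
0\le\int_{-\pi/2}^{\pi/2}y\,d\psi=\int_{-\pi/2}^{\pi/2}z\,d\psi+\frac23\,\varepsilon .
$$
Hence $\varepsilon>0$.

Put $b=\pi-a$. For $b\le\psi<\pi/2$ we have $y(\psi)=y(\psi-\pi)-2\varepsilon\cos3\psi>0$. Thus $\Gamma_a$ misses $\pm[b,\pi/2)$, and we can take
$$
\Lambda=(-a,-\pi/2)\cup(-b,b)\cup(\pi/2,a).
$$

Cut $\Lambda$ at the discontinuities of $j$. On each piece $y$ is a $1$-solution with a finite measure. Apply Lemma \ref{l3} on both sides of each point of the piece, and on the inner side of its endpoints. By compactness, $\Gamma_a$ has the stated form, and the terms of the cascades are eventually atoms of $\mu$. On an interval of zeros, \eqref{main} shows that $j\ne0$ and that $\mu$ has density $9|W|/(2j)$. The rest of $\Gamma_a$ is countable.
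\end{proof}

\section{Chattering near the critical amplitude}\label{s7}

Theorem \ref{t4} allows cascades but does not force them. Indeed, a solution may leave an interval of zeros smoothly, along the function $u_0$. We show that the optimal body does not do so.

\begin{theorem}\label{t5}
There is $a_*<a_2$ such that the following holds for $a_*<a<a_2$.

(a) The set $\Gamma_a$ consists of three disjoint intervals $[-\psi_1,\psi_1]$, $\pm[\psi_2,\psi_3]$ and of six cascades of isolated points, which converge to the six endpoints. As $a\to a_2$, one has $(\psi_1,\psi_2,\psi_3)\to(70^\circ,90^\circ,110^\circ)$.

(b) The worst law is unique. It has constant density on the three intervals and infinitely many atoms in each cascade.

(c) The curve $\partial B_a$ is of class $C^2$ and has positive curvature. It contains infinitely many arcs of deltoids, separated by jumps of the derivative of the curvature.

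(d) There is $c>0$ such that $M(\pi)-M(a)\sim c\,(a_2-a)^7$ as $a\to a_2-$.
\end{theorem}

\begin{proof}
We keep the notation of Section \ref{s6}. All limits are taken as $a\to a_2-$, with an arbitrary choice of worst laws.
\vspace{2mm}

{\it Step 1. Reduction to a periodic obstacle problem.} Contracting a worst law for $a_2$ by the map $\psi\mapsto\psi a/a_2$, we see that $M(a)\to M(\pi)$. By upper semicontinuity, every weak limit of our laws is worst for $a_2$, and so corresponds to a disc. Since $K$ is continuous, $R\to2/(3\pi)$ uniformly.

Hence, for $a$ close to $a_2$, we have $R>0$ and $h_W=P_\mu$. Equation \eqref{main} then holds on the whole circle with $j=2$. Moreover, $y\to0$ uniformly and $\varepsilon\to0$.

Let $\chi$ be the $\pi$-periodic function equal to $\cos3\psi$ for $|\psi|<b$ and to $-\cos3\psi$ for $b\le|\psi|\le\pi/2$. Put $u=z-\varepsilon\chi$. The set $\Lambda\cup\{\pm\pi/2,\pm a\}$ contains $\Gamma_a$ and covers the circle $\R/\pi\mathbb Z$. On this set $\chi=\cos3\psi$ and $u=y$. So on $\R/\pi\mathbb Z$
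$$
Lz=1-m,\qquad u\ge0,\qquad m\ \text{ is concentrated on }\{u=0\}.
$$
The obstacle $\varepsilon\chi$ has jumps at $\pm b$ and a corner at $\pi/2$. Note that $\cos3b\to-\sqrt3/2$.
\vspace{2mm}

{\it Step 2. Blow-up.} Let $\tau^6=\varepsilon+\sup u$. By Lemma \ref{l1}, $u=0$ outside three layers of width $O(\tau)$ around $b$, $-b$ and $\pi/2$. The layer at $-b$ is the mirror image of the one at $b$.

Near $b$ we have $y=u$ for $\psi<b$ and $y=u+2\varepsilon|\cos3\psi|$ for $\psi\ge b$. Along a subsequence, $\sqrt3\,\varepsilon\tau^{-6}\to\alpha\ge0$ and $\tau^{-6}y(b+\tau t)\to Z(t)$ in $C^4_{\rm loc}$. The limit satisfies
\begin{equation}\label{step}
\begin{gathered}
\omega:=1-Z^{(6)}\ge0,\qquad Z\ge\alpha\mathbf 1_{[0,\infty)},\\
Z=\alpha\mathbf 1_{[0,\infty)}\ \text{ on the support of $\omega$ and for large }|t| .
\end{gathered}
\end{equation}
By the computation \eqref{mono}, this problem has at most one solution for each $\alpha$. For $\alpha=0$ the solution is $Z=0$.

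In the layer at $\pi/2$ we have $\varepsilon\cos3\psi=o(\tau^6)$. The corresponding limit therefore solves \eqref{step} with $\alpha=0$, and $u=o(\tau^6)$ in that layer. If $\alpha$ were zero at $b$ too, we would get $\varepsilon+\sup u=o(\tau^6)$, which is absurd. Thus $\sup u=O(\varepsilon)$.

From now on let $\tau^6=\sqrt3\,\varepsilon$. The above statements remain true, and the whole family $\tau^{-6}y(b+\tau t)$ converges to the unique solution $Z$ of \eqref{step} with $\alpha=1$.

Consider the function
$$
H=Z^{(5)}Z'-Z^{(4)}Z''+\tfrac12(Z''')^2-Z .
$$
It satisfies $dH=-Z'\omega$, and $Z'=0$ on the support of $\omega$ away from the origin. Since $H(-\infty)=0$ and $H(+\infty)=-1$, we obtain
\begin{equation}\label{atom}
\omega(\{0\})\,Z'(0)=1 .
\end{equation}
In particular, $Z(0)=1$ and $Z'(0)>0$.
\vspace{2mm}

{\it Step 3. Smooth junctions are impossible.} Let $[-\psi_1,\psi_1]\subset[-b,b]$ and $[\psi_2,\psi_3]\subset[\pi/2,a]$ be the maximal intervals of zeros of $y$ that contain the zeros found outside the layers. Their endpoints lie in the layers. We have $\psi_1<b$, since $y(b)>0$. As $z$ is symmetric about $\pi/2$, formula \eqref{z} gives
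\begin{equation}\label{half}
y'(\pi/2)=-3\varepsilon,\qquad y'''(\pi/2)=27\varepsilon .
\end{equation}
So $\pi/2\notin\Gamma_a$ and $\psi_2>\pi/2$.

Suppose that, along a sequence of amplitudes, $\Gamma_a$ does not accumulate at $\psi_i$ from outside the interval. If $\psi_i\ne a$, then $m$ has no atom at $\psi_i$, because an atom would make $y$ negative nearby. Hence $y(\psi)=u_0(|\psi-\psi_i|)$ on the outer side. Since $u_0(t)>0$ for small $t>0$, this formula persists up to the end of the component of $\Lambda$. We consider the three endpoints in turn.

(i) For $\psi_1$ we get in the limit $Z=(t+\ell)_+^6/720$ for $t\le0$, where $\ell^6=720$. Then $Z'(0)=6/\ell$, so $\omega(\{0\})=\ell/6$ by \eqref{atom}, and $Z^{(5)}(0+)=5\ell/6$. Thus the derivatives of $Z$ of orders $1,\dots,5$ are all positive at $0+$. Since $Z^{(6)}=1$ as long as $Z>1$, the function $Z$ increases to infinity. This contradicts \eqref{step}.

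(ii) For $\psi_2$ we get $y'''(\pi/2)=-u_0'''(\psi_2-\pi/2)<0$. This contradicts \eqref{half}.

(iii) For $\psi_3$ we use the symmetry $u(\psi)=u(\pi-\psi)$, which takes $a$ to $b$. In the limit, $Z=1+(\ell-t)_+^6/720$ for $t\ge0$, with some $\ell\ge0$. This includes the case $\psi_3=a$. Then $Z'(0)\le0$, which contradicts \eqref{atom}.

By Lemma \ref{l3}, a cascade of atoms converges to each $\psi_i$.
\vspace{2mm}

{\it Step 4. Proof of (a)--(c).} Suppose that $\Gamma_a$ has an accumulation point outside the three intervals. It lies at a distance $O(\tau)$ from an endpoint $\pm\psi_i$, in the closure of the same component of $\Lambda$. At both points $y=y'=y''=0$. Multiplying \eqref{main} by $y$ and integrating between them, we get
$$
\int\Big(y+(y''')^2-19(y'')^2+99(y')^2-81y^2\Big)\,d\psi=0 .
$$
On a short interval Poincar\'e's inequality then forces $y\equiv0$, contrary to the maximality in Step 3. This proves (a).

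The set $\Gamma_a$ is disjoint from its shift by $\pi$. Hence $\mu$ is determined by $\bar\mu$, which is determined by $B_a$ through \eqref{main}. This proves (b). Statement (c) follows from \eqref{R}, since $R>0$ is the radius of curvature of $\partial W$.
\vspace{2mm}

{\it Step 5. Proof of (d).} Put
$$
I=\int_\R\big(Z-\mathbf 1_{[0,\infty)}\big)\,dt\ge0,\qquad J=\int_\R(Z''')^2\,dt>0,\qquad \kappa=Z^{(5)}(0-).
$$
The measure $\omega-dt$ has mass $-\kappa$ on $(-\infty,0)$ and mass $\kappa$ on $[0,\infty)$. Integration by parts gives $J=\int Z\,(d\omega-dt)=\kappa-I$. In particular, $\kappa>0$.

All remaining integrals in $\psi$ are over $\R/\pi\mathbb Z$. Let $\delta=a_2-a$. Then
$$
\int\chi\,d\psi=\tfrac23(1+2\sin3a)=-(2\sqrt3+o(1))\,\delta .
$$
Since $\int_0^{2\pi}R\cos3\theta\,d\theta=-\pi\int\cos3\psi\,d\mu$, formula \eqref{z} gives $\int\chi\,dm=O(\varepsilon)=O(\tau^6)$.

The measure $m-d\psi$ is supported in the layers and has total variation $O(\tau)$. In the layer at $\pi/2$ we have $\chi=o(1)$. In the two parts $\psi<b$ and $\psi\ge b$ of the layer at $b$ we have $\chi=\mp\sqrt3/2+o(1)$. Their $(m-d\psi)$-masses are $(\mp\kappa+o(1))\tau$. Indeed, since $Z(0)=1$, the rescaled measures $m$ vanish on a fixed interval $(-t_0,0)$, so no mass passes from one part to the other in the limit. Counting both layers at $\pm b$, we find
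$$
\int\chi\,(dm-d\psi)=(2\sqrt3\,\kappa+o(1))\,\tau .
$$
Comparing these formulas, we obtain $\delta\sim\kappa\tau$. Consequently,
$$
\int z\,d\psi=\int u\,d\psi+\varepsilon\int\chi\,d\psi=(2I-2\kappa+o(1))\,\tau^7=-(2J+o(1))\,\tau^7 .
$$
The total mass of $m$ is $4/(9|W|)=\pi M(\pi)^2/M(a)^2$. Integrating $Lz=1-m$ over the period, we conclude that
$$
\pi\Big(\frac{M(\pi)^2}{M(a)^2}-1\Big)=-81\int z\,d\psi\ \sim\ \frac{162\,J}{\kappa^7}\,\delta^7 .
$$
This proves (d).
\end{proof}

\section{Conclusion}

When only the amplitude of oscillations is known, the best body is the Wulff shape $W_\mu$ of largest area, rescaled. In the plane the worst law has two atoms for $a\le30^\circ$ and infinitely many atoms just below $110^\circ$. From $110^\circ$ on, no convex body is better than the disc.

The threshold exceeds $90^\circ$ because the odd part of Newton's kernel $\cos_+^3$ contains a third harmonic. Below the threshold the same harmonic creates a discontinuous obstacle for a sixth order equation, and this obstacle causes the chattering.

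Between $30^\circ$ and $110^\circ$ we have described the structure of the solution, but we have no closed formula for it. We have not estimated the smallest amplitude at which chattering occurs, and we do not know whether it occurs for $d\ge3$.

\begin{thebibliography}{99}

\bibitem{BW} M. Belloni and A. Wagner. {\it Newton's problem of minimal resistance in the class of bodies with prescribed volume}. J. Convex Anal. {\bf 10}, 491--500 (2003).

\bibitem{Be} F. Bernis. {\it Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$}. Comm. Partial Differential Equations {\bf 9}, 271--312 (1984).

\bibitem{Bu} G. Buttazzo. {\it The problem of minimal resistance, old and new}. arXiv:2511.01041 (2025).

\bibitem{BK} G. Buttazzo and B. Kawohl. {\it On Newton's problem of minimal resistance}. Math. Intell. {\bf 15}, 7--12 (1993).

\bibitem{DM} V.\,V. Dikusar and A.\,A. Milyutin. {\it Qualitative and numerical methods in the maximum principle}. Nauka, Moscow, 1989 (in Russian).

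\bibitem{HV} T. Hales and K. Vajjha. {\it Packings of smoothed polygons}. arXiv:2405.04331 (2024).

\bibitem{LHP} W. Li, L. Huyse and S. Padula. {\it Robust airfoil optimization to achieve drag reduction over a range of Mach numbers}. Struct. Multidiscip. Optim. {\bf 24}, 38--50 (2002).

\bibitem{LP} L. Lokutsievskiy and A. Plakhov. {\it Isoperimetric problem for quasi-Finsler metrics and shapes of least aerodynamic resistance}. arXiv:2608.17783 (2026).

\bibitem{MMP} F. Maddalena, E. Mainini and D. Percivale. {\it Euler's optimal profile problem}. Calc. Var. {\bf 59}, 56 (2020).

\bibitem{P} A. Plakhov. {\it Newton's problem of the body of minimum mean resistance}. Sbornik: Math. {\bf 195}, 1017--1037 (2004).

\bibitem{PT} A. Plakhov and T. Tchemisova. {\it Problems of optimal transportation on the circle and their mechanical applications}. J. Diff. Eqs. {\bf 262}, 2449--2492 (2017).

\bibitem{R} H. Robbins. {\it Junction phenomena for optimal control with state-variable inequality constraints of third order}. J. Optim. Theory Appl. {\bf 31}, 85--99 (1980).

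\bibitem{S} R. Schneider. {\it Convex bodies: the Brunn--Minkowski theory}. Second edition. Cambridge Univ. Press, 2014.

\bibitem{ZB} M.\,I. Zelikin and V.\,F. Borisov. {\it Theory of chattering control}. Birkh\"auser, Boston, 1994.

\end{thebibliography}
\end{document}
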